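# How Much Sensor Latency Can Dynamic Watermarking Tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic Watermarking hides a private random signal in the control input and looks for its effect in the measurements. Its linear time-varying (LTV) version permits a delay of several steps between the two. This paper asks what happens when the attacker can use that delay, reading every measurement when it is sampled and choosing its report only when it is delivered. For known LTV systems with Gaussian noise and known bounded latencies, we determine exactly when such an attacker can persistently distort the Kalman residual without changing the distribution of the controller's data.

The answer yields a latency budget. Consider $p$ states, $q\le p$ inputs, and $r\ge q$ scalar sensors, each with a constant latency. If the latencies of the $r-q$ fastest sensors sum to more than $p-r$, an undetectable persistent attack exists, whatever watermark is added to the input. Otherwise, for almost every time-invariant system with a Gaussian watermark and linear feedback with bounded coefficients, one quadratic test detects every persistent distortion of the residual. The test also applies to LTV systems satisfying uniform rank and boundedness conditions. It limits the undetected distortion energy over $N$ steps to order $\sqrt N$, which is optimal.

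## I. Introduction

Cyber-physical systems such as autonomous vehicles act on measurements that travel over networks. Dynamic Watermarking validates these measurements against a private excitation. To accommodate distributed sensing and control, Porter et al. [1] allow this excitation to take $\kappa$ steps to appear in the measurement, and they state the same detection guarantee for every $\kappa$. Their attacker, however, sees a measurement no earlier than the controller does.

This paper studies delay that occurs after sampling and is available to the attacker. We show that it has a sharp effect on security. The threshold is set by the relations among the sensors from which the input can be eliminated.

### A. Latency in Autonomous Vehicles

Sensor data are buffered, grouped into packets, and sent over links of different speeds. A compromised sensor hub that sends two samples per packet knows the second before it reports the first. An attacker who bypasses a slow link has the same advantage. In both cases every packet arrives on schedule. The use of timing slack by an attacker is familiar from distance-bounding protocols [2].

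### B. Attack Detection Algorithms

Mo and Sinopoli [3] introduced watermarks against replay attacks. Satchidanandan and Kumar [4], [5] proved guarantees against arbitrary sensor attacks for several classes of linear time-invariant (LTI) systems. Generalized replay attacks have been treated for general LTI systems [6] and LTV systems [1], [7], and finite-sample tests for LTI systems appear in [8]. Davis et al. [9] describe an attack that subtracts a simulated signal and reuses the watermarked remainder. To our knowledge, no earlier work characterizes the security of watermarking when a report may depend on later measurements.

Three ideas below come from this literature and its neighbors. Our measure of distortion is that of [4], and Lemma IV.4 is a multi-step form of the observation in [4] that an attacker cannot separate watermark from noise. Reversing the sign of a Gaussian innovation is a known stealthy attack on remote estimators [10]. Parity relations, including those that eliminate unknown inputs, come from fault detection [11], [12].

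### C. Contributions

This paper makes three contributions, all for known linear Gaussian models. First, it gives a necessary and sufficient condition for undetectable persistent attacks under any known delivery schedule with bounded latency. Second, under a uniform version of the complementary condition and a boundedness assumption, it gives a test that detects arbitrary attacks at the optimal energy scale. Third, it finds the exact latency budget for generic LTI systems. For a given controllable and observable plant with generic process noise, it also finds the exact threshold for a common latency.

Sections II and III fix the notation and model. Sections IV and V give the asymptotic and statistical results. Section VI derives the budget, and Section VII applies the results to models from [1]. Proofs are in the appendix.

## II. Notation

Sequences are indexed by $n\ge0$, and intervals contain only such indices. The sequence $b_{\le n}$ equals $b$ through step $n$ and is zero afterwards. We write $\langle b,c\rangle=\sum_n b_n^\top c_n$ when one factor has finite support, and $\|\cdot\|$ for the 2-norm.

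The space of $\mathbb R^r$-valued sequences supported on $[0,n]$ is $\mathcal E_n$, which is $\{0\}$ for $n<0$. For a finite-dimensional space $\mathcal V$ of finitely supported sequences, $\Pi_{\mathcal V}$ is the orthogonal projection. It is defined on all sequences. The orthogonal complement of $\mathcal V$ in $\mathcal U$ is $\mathcal U\ominus\mathcal V$. "Almost every" parameter refers to Lebesgue measure.

## III. LTV System and Attack Model

Consider the system
$$x_{n+1}=A_nx_n+B_nu_n+w_n,\qquad \bar y_n=C_nx_n+z_n,\qquad y_n=\bar y_n+v_n, \tag{1}$$
where $x_n\in\mathbb R^p$, $u_n\in\mathbb R^q$, $y_n\in\mathbb R^r$, $1\le q\le p$, and $x_0=0$. Here $\bar y_n$ is the true measurement and $y_n$ is its report.

The $i$th entry of the measurement at step $j$ is called *sample* $(j,i)$. Its report is delivered at step $j+d_{j,i}$, where the *latencies* $d_{j,i}\in\{0,\dots,d\}$ are deterministic. The sample is *pending* at step $n$ if $j\le n\le j+d_{j,i}$. Let $Y_n$ collect the reports delivered by step $n$. The controller applies
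$$u_n=f_n(Y_n)+\textstyle\sum_{j<n}F_{n,j}u_j+e_n, \tag{2}$$
where $f_n$ is measurable, the matrices $F_{n,j}$ are deterministic, and $e_n$ is the watermark. Linear observer-based feedback has this form, with $F$ accounting for the inputs fed to the observer.

**Assumption III.1.** The vectors $w_n\sim\mathcal N(0,\Sigma_{w,n})$, $z_n\sim\mathcal N(0,\Sigma_{z,n})$, and $e_n\sim\mathcal N(0,I_q)$ are all independent, with positive definite covariances. The model and the latencies are known to both parties.

This assumption holds throughout. Any other positive definite watermark covariance is handled by rescaling the input.

**Definition III.2.** An *attack* chooses each report delivered at step $n$ as a measurable function of $\bar y_0,\dots,\bar y_n$ and a random seed $U$ that is independent of $(w,z,e)$.

No linearity or moment condition is imposed. The attacker does not observe $u$ or $e$ directly.

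We measure attacks through the Kalman predictor, which need not be the observer used for control. Starting from $\Sigma_0=0$ and $\hat x_0=0$, let
$$\begin{aligned}
V_n&=(C_n\Sigma_nC_n^\top+\Sigma_{z,n})^{-1/2},& L_n&=-A_n\Sigma_nC_n^\top V_n^2,\\
\underline A_n&=A_n+L_nC_n,& \Sigma_{n+1}&=\underline A_n\Sigma_nA_n^\top+\Sigma_{w,n},\\
\hat x_{n+1}&=\underline A_n\hat x_n+B_nu_n-L_ny_n,& \rho_n&=V_n(y_n-C_n\hat x_n).
\end{aligned}\tag{3}$$
The normalized residual is then $\rho=My-Tu$. The block lower triangular matrices $M$ and $T$ have $M_{n,n}=V_n$, $T_{n,n}=0$, and, for $j<n$,
$$M_{n,j}=V_nC_n\underline A_{n-1}\cdots\underline A_{j+1}L_j,\qquad T_{n,j}=V_nC_n\underline A_{n-1}\cdots\underline A_{j+1}B_j.$$
Write
$$\rho=\nu+a,\qquad \nu=M\bar y-Tu,\qquad a=Mv. \tag{4}$$
The error of a predictor driven by the true measurements does not depend on the input. Hence, under every attack, $\nu$ is the usual normalized innovation sequence. It is a function of $(w,z)$, and its terms are independent $\mathcal N(0,I_r)$ vectors [13].

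**Definition III.3.** The *distortion* is $a$, and its *power* is
$$\operatorname{pow}(a)=\limsup_{N\to\infty}\tfrac1N\textstyle\sum_{n<N}\|a_n\|^2 .$$
An attack is *persistent* if $\operatorname{pow}(a)>0$ with positive probability. It is *undetectable* if the process $(e,\rho)$ has the same distribution as $(e,\nu)$.

By (2) and (3), the controller's data $(e,u,y)$ and the pair $(e,\rho)$ determine each other through maps that do not involve the attack. An undetectable attack therefore leaves the alarm probability of every detector unchanged.

Note that [1] uses the power of $v$. Suppose that the matrices above and $V_n^{-1}$ are bounded and that $\underline A_n$ is uniformly exponentially stable. Then $M$ is a bounded operator, so $\operatorname{pow}(a)>0$ implies $\operatorname{pow}(v)>0$. The converse holds if $A_n$, the state matrix of $M^{-1}$, is also uniformly exponentially stable. For other plants, our detection guarantees concern $a$ only.

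## IV. Asymptotic Tests

This section first identifies the attacks that no test can detect. It then constructs a test for the case in which such attacks are uniformly excluded.

### A. Previous Asymptotic Tests

The tests of [1, Theorem IV.3] examine the sample covariance of a normalized residual and its correlation with $e_{n-\kappa}$. They are designed for attacks that scale the measurement and add an independently simulated output. A common latency can be represented by a shift register, which simply increases $\kappa$. The attacker of [1] then reads the output of the register, whereas the attacker of Definition III.2 reads its input.

### B. Undetectable Attacks

Define the *delivered space* and the *pending space* by
$$\begin{aligned}
\mathcal D_n&=\{t\in\mathcal E_n: M^\top t\text{ is supported on samples delivered by step }n\},\\
\mathcal P_n&=\mathcal E_n\ominus\mathcal D_{n-1},
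\end{aligned}$$
with $\mathcal D_{-1}=\{0\}$. Since $M^\top$ maps each $\mathcal E_n$ bijectively to itself, we have $\mathcal E_{n-d}\subseteq\mathcal D_n\subseteq\mathcal D_{n+1}$. Thus $\mathcal P_n$ is supported on $[n-d,n]$. The identity $\langle t,Mb\rangle=\langle M^\top t,b\rangle$ also gives
$$\mathcal P_n=\{(Mb)_{\le n}: b\text{ is supported on samples pending at step }n\}. \tag{5}$$
These are the changes to $\rho_{\le n}$ that the attacker can still make at step $n$.

Next, define the *parity checks* and the *exposed checks* by
$$\mathcal K_n=\{k\in\mathcal E_n:T^\top k=0\},\qquad \mathcal X_n=\mathcal K_n\cap\mathcal P_n .$$
A parity check satisfies $\langle k,M\bar y\rangle=\langle k,\nu\rangle$, so it reveals a component of the noise to the attacker. It is exposed if that component can still be altered once it is known.

**Theorem IV.1.** Consider the system (1)-(2).

(a) The distortion of every undetectable attack almost surely has the form $a=\sum_n k^{(n)}$ with $k^{(n)}\in\mathcal X_n$.

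(b) For any mutually orthogonal subspaces $\mathcal X'_n\subseteq\mathcal X_n$, there is an undetectable attack with
$$a=-2\textstyle\sum_n\Pi_{\mathcal X'_n}\nu .$$
The same attack preserves the distribution of the controller's data when (2) is replaced by any rule using $Y_n$ and private randomness independent of the noise.

(c) An undetectable persistent attack exists if and only if $\{n:\mathcal X_n\ne\{0\}\}$ has positive upper density.

Each entry of these sums has finitely many nonzero terms. By (b), an exposed check cannot be protected by changing the strength or distribution of the watermark, or by keeping the controller secret.

### C. Proposed Asymptotic Test

Fix a window length $\ell\ge1$. For an input sequence $g$ supported on $[n-\ell,n-1]$, let
$$h=(g-Fg)_{\le n-1},\qquad t=(Tg)_{\le n}. \tag{6}$$
Call $(h,-t)$ a *probe* at step $n$ if $t\in\mathcal D_n$. The probes form a linear space of dimension $m_n\le q\ell$. Let $\Pi_n$ be the orthogonal projection onto this space, and define the test metric
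$$\mathcal L_n=\|\Pi_n(e,\rho)\|^2 .$$
The metric is available at step $n$, because $\langle t,\rho\rangle=\langle M^\top t,y\rangle-\langle T^\top t,u\rangle$ uses only delivered reports and past inputs.

When all latencies equal $d$, a probe comes from an input whose response $Tg$ vanishes during the last $d$ steps. This pause is what makes the attacker's extra measurements uninformative.

The following assumption is a uniform form of the condition $\mathcal X_n=\{0\}$.

**Assumption IV.2.** There are $n_0\ge1$ and $\lambda,\beta>0$ such that
$$\lambda_n:=\min_{k\in\mathcal P_n,\ \|k\|=1}\ \sum_{j\in[n-\ell,n-1]}\|(T^\top k)_j\|^2\ \ge\ \lambda\qquad\text{for all }n\ge n_0,$$
and $\|h\|^2+\|t\|^2\le\beta\|g\|^2$ in (6) for all $n$ and $g$.

The second requirement holds whenever the blocks of $T$ and $F$ within distance $\ell$ of the diagonal are bounded. Put $\Gamma=4(d+1)\beta/\lambda$.

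**Theorem IV.3.** Let Assumption IV.2 hold. If $v=0$, then almost surely
$$\lim_{N\to\infty}\tfrac1N\textstyle\sum_{n<N}(\mathcal L_n-m_n)=0. \tag{C}$$
Under every attack, almost surely
$$\operatorname{pow}(a)\le2\Gamma\limsup_{N\to\infty}\tfrac1N\textstyle\sum_{n<N}(\mathcal L_n-m_n).$$
In particular, the distortion has zero power almost surely on the event that (C) holds.

Two lemmas underlie this theorem. Let $\phi_n=(e_{\le n-1},\nu_{\le n})$ and $\alpha_n=\Pi_n(0,a)$, so that $\mathcal L_n=\|\Pi_n\phi_n+\alpha_n\|^2$. Define
$$\mathcal G_n=\sigma(U,\phi_n),\qquad \mathcal H_n=\sigma(U,\phi_n-\Pi_n\phi_n),$$
with $\mathcal G_n=\sigma(U)$ for $n<0$.

**Lemma IV.4.** For every $\ell$ and every attack, $\mathcal G_{n-\ell}\subseteq\mathcal H_n\subseteq\mathcal G_n$, and $\alpha_n$ is $\mathcal H_n$-measurable. The vector $\Pi_n\phi_n$ is standard Gaussian on the probe space and independent of $\mathcal H_n$.

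Thus distortion along a probe can only raise the mean of the metric. The second lemma shows that the probes at neighboring steps together see all of the distortion.

**Lemma IV.5.** Let Assumption IV.2 hold. Let $J=[n_1,n_2]$ with $n_1\ge n_0$, and let $J^+=[n_1-1,n_2+d]$. For every sequence $a$,
$$\textstyle\sum_{n\in J}\|a_n\|^2\le\Gamma\sum_{n\in J^+}\|\alpha_n\|^2 .$$

## V. Statistical Tests

The statistical test of [1] normalizes the auto-correlation of the residual and evaluates a Wishart likelihood. The metric $\mathcal L_n$ instead uses selected correlations across time as evidence. By Lemma IV.4, it is exactly $\chi^2(m_n)$ without an attack, and it is a mixture of noncentral $\chi^2(m_n)$ variables under any attack. Summing it gives a finite-sample guarantee.

**Theorem V.1.** Let Assumption IV.2 hold, and take $J,J^+$ as in Lemma IV.5. For $\epsilon\in(0,1)$, set $N=|J^+|$, $\mu=\log(1/\epsilon)$, and
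$$Z=\textstyle\sum_{n\in J^+}(\mathcal L_n-m_n),\qquad \tau=2\ell\big(\sqrt{qN\mu}+\mu\big).$$
Raise an alarm when $Z>\tau$.

(a) Without an attack, the alarm probability is at most $\epsilon$.

(b) Under every attack, with probability at least $1-\epsilon$,
$$\textstyle\sum_{n\in J}\|a_n\|^2\le2\Gamma(Z+\tau). \tag{7}$$
Hence the probability that this energy exceeds $4\Gamma\tau$ without an alarm is at most $\epsilon$.

(c) For every $c>0$, some attack has energy on $J$ distributed as $c|J|^{-1/2}\chi^2(r|J|)$ and changes the alarm probability of every detector by at most $c\sqrt{r/8}$.

The energy in (c) concentrates around $cr\sqrt{|J|}$. The order $\sqrt N$ in (b) therefore cannot be improved.

## VI. Latency Budget

Suppose now that sensor $i$ has constant latency $d_i$, with $d=d_1\ge\dots\ge d_r$. Define
$$\Delta=\textstyle\sum_{i>q}(d_i+1)-(p-q).$$
If $r\le q$, then $\Delta\le0$ for all latencies. If $r\ge q$, then $\Delta\le0$ reads
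$$d_{q+1}+\dots+d_r\le p-r. \tag{8}$$

**Theorem VI.1.**

(a) If $\Delta>0$, every system (1)-(2) admits an undetectable attack whose distortion has power $4\Delta/(d_{q+1}+1)$ almost surely. The attack is of the form in Theorem IV.1(b).

(b) If $\Delta\le0$, then for almost every time-invariant $(A,B,C,\Sigma_w,\Sigma_z)$ and every controller (2) with bounded blocks $F_{n,j}$, Assumption IV.2 holds with $\ell=p+d$. Theorems IV.3 and V.1 then apply.

For generic LTI systems, the $q$ slowest sensors may therefore have any finite latencies, while the others share the budget (8). The constant $\Gamma$ depends on the system, the controller, and all the latencies.

A particular plant may tolerate less than a generic one. For a common latency, its threshold can be computed as follows. Let $\Omega_s$ be the $(s+1)r\times(p+sq)$ matrix that maps an initial state and $s$ inputs to the $s+1$ noise-free outputs of $(A,B,C)$. Define
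$$d^*=\min\{s\ge0:\Omega_s\text{ does not have full row rank}\},$$
with $d^*=\infty$ if there is no such $s$.

**Theorem VI.2.** Consider an LTI system with $(A,B)$ controllable, $(A,C)$ observable, bounded blocks $F_{n,j}$, and all latencies equal to $d$.

(a) If $d\ge d^*$, then for all $\Sigma_w,\Sigma_z$ there is an undetectable attack whose distortion has power $4/(d^*+1)$ almost surely.

(b) If $d<d^*$, then for every $\Sigma_z$ and almost every $\Sigma_w$, Assumption IV.2 holds with $\ell=p+d$.

By controllability, the left null vectors of $\Omega_s$ are the coefficient lists of polynomial rows of degree at most $s$ that annihilate $C(zI-A)^{-1}B$. Thus $d^*$ is the smallest left minimal index of the transfer matrix [14], and it is infinite exactly when that matrix has full row rank. Multiplying the transfer matrix by a pure delay increases $\kappa$ but leaves $d^*$ unchanged.

## VII. Examples

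The first example shows that a plant with $\kappa>1$ can fail within the generic budget.

**Example VII.1.** The system of [1, Example V.1] has $\Sigma_w=10^{-3}I_3$, $\Sigma_z=10^{-3}I_2$, and
$$A_n=\begin{bmatrix}1&\theta_n&0\\0&1&0.1\\0&0&1\end{bmatrix},\quad B_n=\begin{bmatrix}0\\0\\1\end{bmatrix},\quad C_n=\begin{bmatrix}1&0&0\\0&1&0\end{bmatrix},$$
where $\theta_n=1+\frac12\sin(n/100)$. Here $\kappa=2$. Let both sensors have latency one, so that $\Delta=0$. For even $n$, the attacker computes
$$c_n=\bar y_{n+1,1}-\bar y_{n,1}-\theta_n\bar y_{n,2}=w_{n,1}+z_{n+1,1}-z_{n,1}-\theta_nz_{n,2}.$$
Put $\zeta_n=2c_n/(3+\theta_n^2)$, and let $s_n$ be the sum of $\zeta_j$ over even $j<n$. For even $n$, the attacker uses
$$v_n=(\zeta_n-s_n,\ \theta_n\zeta_n)^\top,\qquad v_{n+1}=(-2\zeta_n-s_n,\ 0)^\top .$$
Both vectors are known at step $n+1$, so sending two samples per packet also permits this attack.

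Substitution shows that the reports are the measurements of the fictitious state $x_n-(s_n,0,0)^\top$. This state obeys (1) with each vector $(w_{n,1},z_{n+1,1},z_{n,1},z_{n,2})$, $n$ even, reflected along $(1,1,-1,-\theta_n)$. The reflections preserve the distribution of the noise, so the attack is undetectable. Meanwhile, the first true state differs from the fictitious one by a random walk with variance at least $3.8\times10^{-4}\,n$.

**Example VII.2.** The car and rover in [1] each have two inputs, with seven and five measured quantities respectively. Take these quantities as the state of a linear Gaussian model. Then $p=r$, and the budget (8) is zero. One step of latency on any three sensors permits an undetectable persistent attack along every trajectory. One step on all sensors permits distortion power $10$ for the car and $6$ for the rover. These statements concern the linear models and have not been tested on the vehicles.

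## VIII. Conclusion

For linear Gaussian systems, latency permits undetectable persistent attacks exactly when it exposes parity checks on a set of steps of positive upper density. When exposure is uniformly excluded and the relevant gains are bounded, one quadratic metric detects arbitrary attacks at the optimal energy scale. For generic LTI systems with constant latencies, the budget of Section VI separates the two cases. We have not determined detection rates when the margins $\lambda_n$ are positive but approach zero, and we have not treated random latencies or non-Gaussian noise.

## Appendix

*Proof (Lemma IV.4).* The vector $\phi_n$ is standard Gaussian and independent of $U$, which gives the claim about $\Pi_n\phi_n$. In a probe, $h$ is supported on $[n-\ell,n-1]$ and $t$ on $[n-\ell+1,n]$. Subtracting $\Pi_n\phi_n$ therefore leaves the coordinates of $\phi_{n-\ell}$ unchanged. This gives the inclusions.

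Now fix $U$. The attack maps and the equations
$$(M\bar y)_j=(Tu)_j+\nu_j\quad(j\le n),\qquad (u-Fu)_j=f_j(Y_j)+e_j\quad(j<n)$$
determine $\bar y_0,Y_0,u_0,\dots,\bar y_n,Y_n$ in that order, uniquely and measurably, for every value of $\phi_n$. Add to $\phi_n$ a probe $(h,-t)$ generated by $g$. By (6), the new equations are solved by the input $u+g$ together with the same measurements and reports.

Consequently $(\bar y_{\le n},Y_n)$ takes the same value at $\phi_n$ and at $\phi_n-\Pi_n\phi_n$, so it is $\mathcal H_n$-measurable. For $t\in\mathcal D_n$, the quantity $\langle t,a\rangle=\langle M^\top t,y-\bar y\rangle$ is a function of this pair. These quantities determine $\alpha_n$. ∎

*Proof (Theorem IV.1).* (a) Fix $n$, and let $t\in\mathcal D_n$ be orthogonal to $\mathcal K_n$. The range of $g\mapsto(Tg)_{\le n}$ is $\mathcal E_n\ominus\mathcal K_n$. Hence, with $\ell=n+1$, there is a probe $\pi=(h,-t)$. We have
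$$\langle\pi,(e,\rho)\rangle=\langle\pi,\phi_n\rangle-\langle t,a\rangle .$$
The two terms on the right are independent by Lemma IV.4. By undetectability, the left side has the same Gaussian distribution as the first term. Dividing characteristic functions shows that $\langle t,a\rangle=0$ almost surely.

Apply this to a basis for each $n$. Almost surely, for all $n$,
$$a_{\le n}\in\mathcal E_n\ominus(\mathcal D_n\cap\mathcal K_n^\perp)=(\mathcal E_n\ominus\mathcal D_n)+\mathcal K_n .$$
Choose $c^{(n)}\in\mathcal K_n$ with $a-c^{(n)}\perp\mathcal D_n$, and set $c^{(-1)}=0$. Then $k^{(n)}=c^{(n)}-c^{(n-1)}$ lies in $\mathcal K_n$ and is orthogonal to $\mathcal D_{n-1}$, so it lies in $\mathcal X_n$. The partial sum $c^{(n)}$ agrees with $a$ on $[0,n-d]$ because $\mathcal E_{n-d}\subseteq\mathcal D_n$. Thus $a=\sum_nk^{(n)}$.

(b) Let $k^{(n)}=-2\Pi_{\mathcal X'_n}M\bar y$. This is a function of $\bar y_{\le n}$, and it equals $-2\Pi_{\mathcal X'_n}\nu$ for every input. By (5) and triangularity, $M^{-1}k^{(n)}$ vanishes on all samples delivered before step $n$. In $v=\sum_nM^{-1}k^{(n)}$, a sample delivered at step $m$ therefore receives contributions only from $n\le m$. So $v$ is an attack, and it has the stated distortion.

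Every partial sum of $\rho=\nu-2\sum_n\Pi_{\mathcal X'_n}\nu$ is an orthogonal transformation of finitely many coordinates of $\nu$. Each coordinate is affected by finitely many terms, so $\rho$ has the distribution of $\nu$. It is also a function of $\nu$ alone, and hence independent of the controller's private randomness. That randomness and $\rho$ determine $(u,y)$ through the control rule and (3). This proves both claims.

(c) Suppose the set has density zero. By (a), the distortion of an undetectable attack is supported on a deterministic set of density zero. Both $\rho$ and $\nu$ are independent standard Gaussian sequences in time, and $\|a_n\|^2\le2\|\rho_n\|^2+2\|\nu_n\|^2$. The strong law along that set gives $\operatorname{pow}(a)=0$.

Otherwise, the set meets some residue class modulo $d+1$ in a set of upper density $\delta>0$. Choose a line $\mathcal X'_n\subseteq\mathcal X_n$ at each of these steps, and take $\mathcal X'_n=\{0\}$ elsewhere. The lines have disjoint supports. Part (b) and the strong law give an undetectable attack with $\operatorname{pow}(a)\ge4\delta$. ∎

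*Proof (Lemma IV.5).* Let $b$ equal $a$ on $J$ and zero elsewhere. We write $b$ as a sum of probe responses.

For $n\ge n_0$, consider $g\mapsto\Pi_{\mathcal P_n}Tg$ on inputs supported on $[n-\ell,n-1]$. By Assumption IV.2, its adjoint is bounded below by $\sqrt\lambda$ on $\mathcal P_n$. Hence there is an input $g^{(n)}$ with this support such that
$$\Pi_{\mathcal P_n}Tg^{(n)}=\Pi_{\mathcal P_n}b,\qquad \|g^{(n)}\|^2\le\|\Pi_{\mathcal P_n}b\|^2/\lambda. \tag{9}$$
For $n\notin[n_1,n_2+d]$ we have $\Pi_{\mathcal P_n}b=0$, and we take $g^{(n)}=0$. Then (9) holds for all $n$. Since $\mathcal P_n$ is supported on $[n-d,n]$,
$$\textstyle\sum_n\|g^{(n)}\|^2\le(d+1)\|b\|^2/\lambda .$$

Apply (6) at step $n$ to the input $(g^{(n)}-g^{(n+1)})_{\le n-1}$, and call the result $\pi^{(n)}=(h^{(n)},-t^{(n)})$. It vanishes unless $n\in J^+$. Because $T$ is strictly lower triangular,
$$t^{(n)}=(Tg^{(n)}-Tg^{(n+1)})_{\le n}.$$
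The space $\mathcal E_n\ominus\mathcal D_n$ lies in both $\mathcal P_n$ and $\mathcal P_{n+1}$. By (9), $t^{(n)}$ is orthogonal to it. Thus $t^{(n)}\in\mathcal D_n$, and $\pi^{(n)}$ is a probe. Moreover,
$$\textstyle\sum_n\|\pi^{(n)}\|^2\le4\beta\sum_n\|g^{(n)}\|^2\le\Gamma\|b\|^2 .$$

Now sum by parts, and use (9) with $\mathcal D_n\ominus\mathcal D_{n-1}\subseteq\mathcal P_n$:
$$\begin{aligned}
\sum_nt^{(n)}&=\sum_n\Pi_{\mathcal D_n}\big(Tg^{(n)}-Tg^{(n+1)}\big)=\sum_n(\Pi_{\mathcal D_n}-\Pi_{\mathcal D_{n-1}})Tg^{(n)}\\
&=\sum_n(\Pi_{\mathcal D_n}-\Pi_{\mathcal D_{n-1}})b=b .
\end{aligned}$$
The last equality holds because $b\in\mathcal D_{n_2+d}$. The Cauchy–Schwarz inequality then gives
$$\|b\|^2=\langle b,a\rangle=-\sum_{n\in J^+}\langle\pi^{(n)},\alpha_n\rangle\le\sqrt\Gamma\,\|b\|\Big(\sum_{n\in J^+}\|\alpha_n\|^2\Big)^{1/2},$$
which proves the lemma. ∎

*Proof (Theorem V.1).* (a) For a standard Gaussian vector $\phi$ and a nonzero matrix $Q\succeq0$, [15, Lemma 1] gives
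$$\mathbb P\Big(\phi^\top Q\phi-\operatorname{tr}Q\ge2\sqrt{\mu\operatorname{tr}(Q^2)}+2\mu\|Q\|\Big)\le e^{-\mu}.$$
Without an attack, $Z$ has this form with $Q=\sum_{n\in J^+}\Pi_n$, and the case $Q=0$ is trivial. Each coordinate is used by at most $\ell$ of the projections, so $\|Q\|\le\ell$. Also $\operatorname{tr}Q\le q\ell N$, whence $\operatorname{tr}(Q^2)\le q\ell^2N$. This proves (a).

(b) Let $0<\gamma\le\frac12$. Lemma IV.4 and a Gaussian integral give
$$\mathbb E[e^{-\gamma\mathcal L_n}\mid\mathcal H_n]=(1+2\gamma)^{-m_n/2}\exp\Big(-\frac{\gamma\|\alpha_n\|^2}{1+2\gamma}\Big).$$
Put $\xi_n=\frac12\|\alpha_n\|^2-(\mathcal L_n-m_n)$. Since $1+2\gamma\le2$ and $\log(1+2\gamma)\ge2\gamma-2\gamma^2$,
$$\mathbb E[e^{\gamma\xi_n}\mid\mathcal H_n]\le e^{m_n\gamma^2}.$$
The variable $\xi_n$ is $\mathcal G_n$-measurable, and $\mathcal G_{n-\ell}\subseteq\mathcal H_n$. We can therefore iterate this bound along each residue class modulo $\ell$. Hölder's inequality over the $\ell$ classes yields
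$$\mathbb E\exp\Big(\frac\gamma\ell\sum_{n\in J^+}\xi_n\Big)\le\exp\Big(\frac{\gamma^2}{\ell}\sum_{n\in J^+}m_n\Big)\le e^{\gamma^2qN}.$$
By Markov's inequality, $\sum_{n\in J^+}\xi_n\le\ell(\gamma qN+\mu/\gamma)$ with probability at least $1-\epsilon$. For $\gamma=\min\{\frac12,\sqrt{\mu/(qN)}\}$, the right side is at most $\tau$. On this event $\sum_{n\in J^+}\|\alpha_n\|^2\le2(Z+\tau)$, and Lemma IV.5 gives (7).

(c) Use the seed to draw independent $a_n\sim\mathcal N(0,\sigma^2I_r)$ for $n\in J$, where $\sigma^2=c|J|^{-1/2}$. Set $a_n=0$ elsewhere and $v=M^{-1}a$. The relative entropy of the attacked data with respect to the nominal data is
$$\tfrac12r|J|\big(\sigma^2-\log(1+\sigma^2)\big)\le rc^2/4 .$$
Pinsker's inequality completes the proof. ∎

*Proof (Theorem IV.3).* Without an attack, the variables $\mathcal L_n-m_n$ in each residue class modulo $\ell$ are independent and centered, with variance at most $2q\ell$. The strong law gives (C).

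Under an attack, apply (7) to $J=[n_0,n_2]$ with $\epsilon=n_2^{-2}$. By the Borel–Cantelli lemma, (7) almost surely holds for all large $n_2$. Divide by $n_2$ and note that $\tau/n_2\to0$. ∎

The remaining proofs use a factorization of $T$ on a window.

**Lemma A.1.** Let $0\le s\le n$. Let $W$ be the invertible block of $M$ whose rows and columns lie in $[n-s,n]$. Let $\Omega$ map an initial state and $s$ inputs to the noise-free plant outputs on this window. For every input $g$, the restriction of $Tg$ to the window is
$$W\Omega\,(\chi_{n-s},g_{n-s},\dots,g_{n-1}),$$
where $\chi_0=0$ and $\chi_{j+1}=\underline A_j\chi_j+B_jg_j$.

*Proof.* We have $(Tg)_j=V_jC_j\chi_j$. Let $x'_{j+1}=A_jx'_j+B_jg_j$ with $x'_{n-s}=\chi_{n-s}$. The difference $\hat x'_j=x'_j-\chi_j$ starts at zero and satisfies $\hat x'_{j+1}=\underline A_j\hat x'_j-L_jC_jx'_j$. By (3), $W$ maps the outputs $C_jx'_j$ to $V_j(C_jx'_j-C_j\hat x'_j)=V_jC_j\chi_j$. ∎

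*Proof (Theorem VI.1).* (a) Since $\Delta>0$, we have $r>q$. Let $s=d_{q+1}$ and $n\ge s$. The number of samples pending at step $n$ that were taken during $[n-s,n]$ is
$$\textstyle\sum_i(\min\{d_i,s\}+1)=q(s+1)+\sum_{i>q}(d_i+1)=p+qs+\Delta .$$
By (5), they generate a subspace of $\mathcal P_n$ of this dimension, supported on $[n-s,n]$. By Lemma A.1, the restrictions of the sequences $Tg$ to this window span at most $p+qs$ dimensions. Hence $\mathcal X_n$ contains a $\Delta$-dimensional subspace supported on $[n-s,n]$.

Use these subspaces in Theorem IV.1(b) for $n\equiv s\pmod{s+1}$. The energies on consecutive blocks of $s+1$ steps are independent $4\chi^2(\Delta)$ variables. The strong law gives the stated power.

(b) Almost every pair $(A,C)$ is observable. For such a pair and positive definite noise covariances, $\Sigma_n$ converges to a matrix $\Sigma\succ0$ [13, Ch. 4] satisfying
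$$\Sigma_w=\Sigma-\underline A\Sigma A^\top, \tag{10}$$
where $V,L,\underline A$ are computed from $\Sigma$ as in (3). The blocks of $T$ within distance $\ell$ of the diagonal are then bounded, so $\beta$ exists. By (5), for $n\ge\ell$ the margin $\lambda_n$ is a fixed continuous function of $\Sigma_{n-\ell},\dots,\Sigma_n$. It therefore suffices to show that the margin is positive when all these matrices equal $\Sigma$.

Use Lemma A.1 with these constant gains and $s=d$. Let $\Lambda$ be the coordinate inclusion of the pending samples into the window, so that $\mathcal P_n$ is the range of $W\Lambda$. We claim that the margin is positive if

1. $(\underline A,B)$ is controllable, and
2. $\Lambda^\top W^\top W\Omega_d$ has full row rank.

Indeed, let $0\ne k\in\mathcal P_n$. By condition 2, some initial state and inputs on the window give a response that is not orthogonal to $k$. By condition 1, that state is reached from zero by inputs in the preceding $p$ steps. Thus $\langle k,Tg\rangle\ne0$ for some $g$ supported on $[n-\ell,n-1]$. Compactness of the unit sphere proves the claim.

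Now regard $(A,B,C,\Sigma_z,\Sigma)$ as free parameters. The matrices $\underline A$ and $W^\top W$ involve $V$ only through $V^2=(C\Sigma C^\top+\Sigma_z)^{-1}$. Each condition is therefore the nonvanishing of a rational Gram determinant. To see that neither determinant is identically zero, take $\Sigma=0$ and $\Sigma_z=I$, where both are defined and where $\underline A=A$ and $W=I$. Any controllable pair satisfies condition 1.

For condition 2, take
$$A=\operatorname{diag}(0_q,R_{q+1},\dots,R_r,0),\qquad B=\begin{bmatrix}I_q\\0\end{bmatrix},$$
where $R_i$ is a cyclic shift of size $d_i+1$ and the last block may be empty. There are no blocks $R_i$ if $r\le q$. The blocks fit in dimension $p$ precisely because $\Delta\le0$.

Let sensor $i\le\min\{q,r\}$ read state $i$. Its outputs on the window are one initial coordinate followed by the values of input $i$. Let sensor $i>q$ read one coordinate of block $R_i$. Its $d_i+1$ pending outputs list the initial coordinates of that block. All pending outputs can thus be assigned independently, so $\Lambda^\top\Omega_d$ has full row rank.

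Both conditions consequently hold outside a null set of $(A,B,C,\Sigma_z,\Sigma)$. The map that replaces $\Sigma$ by $\Sigma_w$ through (10) is smooth on $\{\Sigma\succ0,\ \Sigma_z\succ0\}$, and its domain and target have the same dimension. It therefore sends null sets to null sets. Every observable system for which a condition fails lies in the image of this null set, which proves (b). ∎

*Proof (Theorem VI.2).* With a common latency, $\mathcal P_n$ consists of all sequences supported on $[n-d,n]$.

(a) Choose $\omega\ne0$ with $\omega^\top\Omega_{d^*}=0$. For $n\ge d^*$, Lemma A.1 with $s=d^*$ shows that $W^{-\top}\omega$, placed on $[n-d^*,n]$, is a parity check. It is exposed because $d^*\le d$. Apply Theorem IV.1(b) to one such check in each consecutive block of $d^*+1$ steps. The strong law gives the stated power.

(b) Follow the proof of Theorem VI.1(b) with $A,B,C,\Sigma_z$ fixed. Now $\Lambda=I$ and $\Omega_d$ has full row rank, so condition 2 holds for every $\Sigma\succeq0$. Condition 1 holds at $\Sigma=0$, and hence for almost every $\Sigma$. The smooth map (10) sends the exceptional set to a null set of $\Sigma_w$. ∎
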